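# Micro-batch Clipping by Counting Draggers: A Short Proof and a Sharp Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2024) bounds the gradient norm of micro-batch clipped SGD by a constant bias plus an $O(T^{-1/2})$ term, when each example is an orthogonal "dragger" with probability $\epsilon$. We give a short, elementary proof that conditions on the number of draggers in a micro-batch and applies one inequality for a pair of normalized vectors. For $\epsilon\le 1/2$, it gives the stated bias and half the stated $T^{-1/2}$ term, with no further hypothesis. The restriction is necessary: the theorem as printed has a counterexample for every $\epsilon\in(1/2,1)$. In that range we recover the printed bound when micro-batches have at least two examples and draggers are at least as long as the true gradient. We also prove a corrected bound that needs neither condition.

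## 1 Introduction

*Micro-batch clipping* rescales the average gradient of each small group of examples before the groups are combined. To explain why this can help training, Wang [1] models a fraction $\epsilon$ of the examples as *draggers*. Their gradient is orthogonal to the benign gradients, and its length is between $c$ and $C$ times that of the true gradient $g_t$. The main result, [1, Theorem 4.2], asserts that for micro-batch size $b$, learning rate $\eta=1/(L\sqrt T)$ and $\epsilon\ge 1/(b+1)$,

$$
\min_t\mathbb E\|g_t\|\le
\frac{\sigma}{(\sqrt b\,\epsilon-\sqrt{\epsilon(1-\epsilon)})(1+c)}
+\frac1{\sqrt T}\cdot\frac{\sqrt{b\epsilon}}{\sqrt{b\epsilon}-\sqrt{1-\epsilon}}\cdot\frac{2L(1+2\epsilon C)}{1-\epsilon}\Big(\mathcal L_0-\mathcal L_*+\frac1{2L}\Big).
\tag{W}
$$

A denominator vanishes at $\epsilon=1/(b+1)$ and at $\epsilon=1$, so we take $1/(b+1)<\epsilon<1$ throughout.

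The argument in [1] combines a variance lemma, a positivity lemma, a half-space decomposition, and a truncation controlled by Markov's inequality. We use a single lemma instead. Once the number of draggers is fixed, the remaining noise is symmetric, and the lemma bounds the expected descent directly. Averaging over that number requires only the variance of a binomial distribution. The whole proof is Section 4.2 together with Appendix A.

No proof can cover all the printed parameters, because **(W) is false as stated**. The short proof covers exactly those $\epsilon$ for which (W) is true without restrictions on the other parameters. The rest of the paper treats the case where draggers are the majority. Table 1 collects the results.

**Table 1: Status of the convergence rate (W).**

| Result | Parameters | Conclusion |
|---|---|---|
| Thm 4.1 | $\epsilon\le 1/2$ | (W) holds, even with its second term halved |
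| Thm 4.3(a) | $\epsilon>1/2$, $b\ge2$, $c\ge1$ | (W) holds |
| Thm 4.3(b) | $\epsilon>1/2$, all $b$ and $c$ | (W) holds with its bias replaced by $\sigma/\sqrt{\max\{1,b(1-\epsilon)\}}$ |
| Prop 5.1(a) | any $\epsilon>1/2$, with $b=1$ and $c$ large | (W) fails |
| Prop 5.1(b) | any $b\ge2$, with $1-\epsilon=c$ small | (W) fails |

## 2 Background

### 2.1 Micro-batch Clipping

The method comes from differentially private training [2], and it was later found to improve speech recognition models [3, 4]. The dragger model and the bound (W) are due to Wang [1], whose arXiv version we follow. We know of no other proof of (W).

The proof sketch in [1] writes a micro-batch gradient as $(1-\epsilon)g+\epsilon\mu+\Delta$, where $\mu$ is the dragger gradient. It treats $\Delta$ as symmetric and orthogonal to $\mu$. However, if the micro-batch has $K$ draggers, then $\Delta$ contains the term $(K/b-\epsilon)(\mu-g)$, so both properties fail in general. Conditioning on $K$ removes this term. We use none of the lemmas of [1].

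### 2.2 Clipping & Symmetric Noise

Pairing a noise vector with its negative is an established idea. Chen, Wu and Hong [5] use symmetry to analyze clipped SGD, and they also suggest splitting a mixture into symmetric components. Bu et al. [6] apply the pairing to normalized gradients, and [1] follows their analysis. Armacki et al. apply it to general nonlinear updates [7] and study mixtures of symmetric and non-symmetric noise [8].

We borrow the pairing and the standard descent argument from this literature. What we add is the quantitative form of the pairing in Lemma 4.2 and the estimate (5), which is linear in the deviation of the dragger count. Our counterexamples adapt the stalling effect of [5, Example 2], called the "lazy region" in [6].

## 3 Methodology: Normalized Micro-batch Updates

At iteration $t=0,\dots,T-1$, a mini-batch of $B$ examples is divided into micro-batches of size $b$, with average gradients $\hat g_{t,j}$. The update is

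$$
w_{t+1}=w_t-\frac{\eta b}{B}\sum_{j=1}^{B/b}\frac{\hat g_{t,j}}{\|\hat g_{t,j}\|},
\qquad \eta=\frac1{L\sqrt T},
\tag{1}
$$

where $0/\|0\|:=0$. This is the update for which (W) is derived in [1, Equation (2)]. As there, the common rescaling factor of the implemented algorithm is not part of the analysis.

## 4 Convergence Analysis

### 4.1 Assumptions

The four assumptions are those of [1]. Write $\mathcal L_t=\mathcal L(w_t)$ and $g_t=\nabla\mathcal L(w_t)$.

**Assumption 4.1 (Lower bound of loss).** $\mathcal L(w)\ge\mathcal L_*$ for all $w$.

**Assumption 4.2 (Smoothness).** There is $L>0$ such that $\mathcal L(v)\le\mathcal L(w)+\nabla\mathcal L(w)^\top(v-w)+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 4.3 (Gradient distribution).** Given the past, the per-example gradients at iteration $t$ are i.i.d. Each equals a given vector $\mu_t$ with probability $\epsilon$. Otherwise it is a benign gradient $g_t+\xi$, where $\xi$ and $-\xi$ have the same law and $\mathbb E\|\xi\|^2\le\sigma^2$.

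**Assumption 4.4 (Dragger).** The vector $\mu_t$ is orthogonal to the benign gradients, and $c\|g_t\|\le\|\mu_t\|\le C\|g_t\|$ for constants $0\le c\le C$.

Taking the expectation of $\mu_t^\top(g_t+\xi)=0$ gives $\mu_t\perp g_t$, and hence also $\mu_t\perp\xi$. We write $x_+=\max\{x,0\}$ and abbreviate

$$
\alpha=\sqrt{\frac{1-\epsilon}{b\epsilon}}<1,\qquad
\beta=\frac{\sigma}{\sqrt b\,\epsilon(1+c)},\qquad
\lambda=\frac{1-\epsilon}{1+2\epsilon C},\qquad
D=L(\mathcal L_0-\mathcal L_*)+\frac12 .
$$

In this notation the right side of (W) is $\frac1{1-\alpha}\big(\beta+\frac{2D}{\lambda\sqrt T}\big)$.

### 4.2 Convergence Rate with a Minority of Draggers

**Theorem 4.1.** *Under Assumptions 4.1–4.4, if $1/(b+1)<\epsilon\le1/2$, the iterates (1) satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|\le\frac1{1-\alpha}\Big(\beta+\frac{D}{\lambda\sqrt T}\Big).
$$

*In particular, (W) holds.*

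**Proof.** Let $H_t$ be the expectation of $g_t^\top\hat g_{t,1}/\|\hat g_{t,1}\|$ given the past. Each step has length at most $\eta$, so smoothness gives $\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\eta\,\mathbb EH_t+L\eta^2/2$. Summing over $t$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb EH_t\le\frac{\mathcal L_0-\mathcal L_*}{\eta T}+\frac{L\eta}2=\frac D{\sqrt T}.
\tag{2}
$$

Condition on the past, drop the index $t$, and put $\gamma=\|g\|$. It suffices to show

$$
H\ge\lambda\big((1-\alpha)\gamma-\beta\big).
\tag{3}
$$

This is trivial if $\gamma=0$, so assume $\gamma>0$.

*Fixing the number of draggers.* If the micro-batch has $K$ draggers and $N=b-K$ benign examples, then

$$
b\hat g=Ng+K\mu+Z,
$$

where $Z$ is a sum of $N$ independent copies of $\xi$. Given $K$, the vector $Z$ is symmetric and orthogonal to $\mu$, and $\mathbb E[\|Z\|^2\mid K]\le N\sigma^2$. We pair $Z$ with $-Z$ using the following lemma, proved in Appendix A.

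**Lemma 4.2.** *Let $m=u+v$, where $u\ne0$ and $v$ is orthogonal to both $u$ and $z$. Then*

$$
\Psi:=\frac12\left(\frac{u^\top(m+z)}{\|m+z\|}+\frac{u^\top(m-z)}{\|m-z\|}\right)\ge\frac{\|u\|^2}{\|m\|}\Big(1-\frac{\|z\|}{\|m\|}\Big)_+ .
$$

Let $h(K)=\mathbb E[g^\top\hat g/\|\hat g\|\mid K]$ and $M=\|Ng+K\mu\|$. If $N=0$, then $h(K)=0$. Otherwise, the lemma with $(u,v,z)=(Ng,K\mu,Z)$ and Jensen's inequality give

$$
h(K)\ge\frac{N\gamma^2}{M}\Big(1-\frac{\sigma\sqrt N}{M}\Big)_+\ge0.
\tag{4}
$$

*Averaging over the number of draggers.* Put $\kappa=1-|K-b\epsilon|/(b\epsilon)$. Since $K$ has mean $b\epsilon$ and variance $b\epsilon(1-\epsilon)$, we have $\mathbb E\kappa\ge1-\alpha$. So (3) follows once we show

$$
h(K)\ge\lambda(\kappa\gamma-\beta).
\tag{5}
$$

As $h\ge0$, we may assume $\kappa>0$. Both $K$ and $N$ differ from their means by $(1-\kappa)b\epsilon$. Since $\epsilon\le1-\epsilon$, this gives

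$$
\kappa b\epsilon\le K\le2b\epsilon,\qquad N\ge\kappa b(1-\epsilon)\ge\kappa b\epsilon .
$$

The triangle and Cauchy–Schwarz inequalities now bound $M$ from both sides:

$$
\begin{aligned}
M/\gamma&\le N+CK\le b(1+2\epsilon C),\\
\sqrt b\,M/\gamma&\ge\sqrt{K+N}\,\sqrt{N^2+c^2K^2}\ge\sqrt N\big(\sqrt{NK}+cK\big)\ge\sqrt N\,\kappa b\epsilon(1+c).
\end{aligned}
$$

Hence $N\gamma/M\ge\kappa\lambda$ and $\sigma\sqrt N/M\le\beta/(\kappa\gamma)$. Substituting these into (4) gives (5). ∎

### 4.3 Convergence Rate with a Majority of Draggers

Inequalities (2) and (4) hold for every $\epsilon$. For $\epsilon>1/2$, the same conditioning gives the following complement, proved in Appendix B.

**Theorem 4.3.** *Under Assumptions 4.1–4.4, let $1/2<\epsilon<1$.*

*(a) If $b\ge2$ and $c\ge1$, then (W) holds.*

*(b) For all $b\ge1$ and $c\ge0$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|\le\frac{\sigma}{\sqrt{\max\{1,b(1-\epsilon)\}}}+\frac D{\lambda\sqrt T}.
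$$

## 5 Does the Printed Bound Hold for Every Dragger Probability?

It does not. The next result shows that the threshold $1/2$ in Theorem 4.1 cannot be raised, and that neither condition in Theorem 4.3(a) can be dropped.

**Proposition 5.1.** *There are instances that satisfy Assumptions 4.1–4.4 and $\epsilon>1/(b+1)$ but violate (W):*

*(a) for $b=1$, every $\epsilon\in(1/2,1)$ and all sufficiently large $c=C$;*

*(b) for every $b\ge2$, with suitable $\epsilon<1$ and $c=C>0$.*

**Proof.** On $\mathbb R^2$, take $\mathcal L(x,y)=\sin x$ and $w_0=(0,0)$, so that $g=(\cos x,0)$. Let the benign gradient be $(\cos x\pm\frac54,\,0)$ with a fair sign, and let $\mu=(0,\,c\cos x)$. The assumptions hold with $L=1$, $\mathcal L_*=-1$, $\sigma=\frac54$ and $C=c$. Thus $D=\frac32$ and $\eta=T^{-1/2}$. The mini-batch size can be any multiple of $b$.

(a) When $b=1$, a normalized benign gradient is $(\pm1,0)$ with a fair sign, and a dragger does not move $x$. So $x_t$ is a martingale with increments of size at most $T^{-1/2}$. For every $t\le T$,

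$$
\mathbb E\|g_t\|\ge\mathbb E\cos x_t\ge1-\tfrac12\mathbb Ex_t^2\ge\tfrac12 .
$$

The right side of (W) becomes arbitrarily small if we first take $c$ large and then $T$ large. For example, it is below $0.29$ when $\epsilon=0.9$, $c=9$ and $T=10^8$.

(b) Fix $b\ge2$, set $1-\epsilon=c=\delta:=T^{-1/3}$, and let $T\to\infty$. Implied constants depend only on $b$. Let $Y\in[-1,1]$ be the first coordinate of a normalized micro-batch gradient with $N$ benign examples.

- If $N=0$, then $Y=0$.
- If $N=1$, then $Y=\pm1+O(\delta)$ with a fair sign, because $|\cos x\pm\frac54|\ge\frac14$.
- We have $\mathbb P(N\ge1)\le b\delta$ and $\mathbb P(N\ge2)\le b^2\delta^2$.

Given the past, $Y$ therefore has mean $O(\delta^2)$ and second moment at most $b\delta$. The same holds for its average over the micro-batches. Splitting $x_t$ into its drift and a martingale gives, for all $t\le T$,

$$
\mathbb E|x_t|\le O(T\eta\delta^2)+\sqrt{T\eta^2b\delta}=O(T^{-1/6}).
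$$

Since $|\cos x|\ge1-|x|$, the left side of (W) tends to $1$. On the right side, $\alpha\to0$ and $\lambda\sqrt T\sim T^{1/6}$, so the limit is $5/(4\sqrt b)<1$. ∎

## 6 Conclusion & Discussion

Conditioning on the number of draggers reduces the convergence theorem of [1] to one vector inequality and the variance of a binomial count. This proves the stated bound, with a better constant, for every dragger probability at which it is unconditionally true.

**Limitations.** For $\epsilon>1/2$ with $b=1$ or $c<1$, we prove a corrected bound and show that the printed one can fail. We do not classify all parameter values in that region for which the printed constants remain valid. As in [1], the analysis concerns the normalized update (1) and relies on exact symmetry and orthogonality.

**Future Work.** Besides that classification, it would be useful to have a version of Lemma 4.2 for draggers that are only approximately orthogonal to the benign gradients.

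## A Proof for Lemma 4.2

Put $P=\|m+z\|$, $Q=\|m-z\|$ and $A=(P+Q)/2$. If $PQ=0$, then $z=\pm m$, the claimed lower bound is zero, and $\Psi=\|u\|^2/(2\|m\|)>0$.

Otherwise, orthogonality gives $u^\top(m\pm z)=\|u\|^2\pm u^\top z$ and $P^2-Q^2=4u^\top z$. We also have $PQ\le A^2$ and, by the triangle inequality, $\max\{\|m\|,\|z\|\}\le A\le\|m\|+\|z\|$. Therefore

$$
\Psi=\frac A{PQ}\Big(\|u\|^2-\frac{(u^\top z)^2}{A^2}\Big)\ge\frac{\|u\|^2}A\Big(1-\frac{\|z\|^2}{A^2}\Big)\ge0.
\tag{6}
$$

If $r=\|z\|/\|m\|\le1$, this yields $\displaystyle\Psi\ge\frac{\|u\|^2(1-r^2)}{\|m\|(1+r)}=\frac{\|u\|^2}{\|m\|}(1-r)$. ∎

## B Proof for Theorem 4.3

We keep the notation of Section 4.2, with $\gamma>0$.

**Part (a).** Put $\theta=\beta/\gamma$ and $\nu=\|\mu\|$. By (2), it suffices to show

$$
H\ge\tfrac12\lambda\gamma(1-\alpha-\theta).
\tag{7}
$$

Since $H\ge0$, we may assume $\theta<1$.

In Appendix A, orthogonality gives $Q=\|v+z-u\|$, while $P=\|v+z+u\|$. The triangle inequality and the parallelogram law then give

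$$
\|v\|^2+\|z\|^2\le A^2\le\|m\|^2+\|z\|^2 .
$$

For $v\ne0$ we have $PQ>0$, so (6) implies

$$
\Psi\ge\frac{\|u\|^2}{\sqrt{\|m\|^2+\|z\|^2}}\cdot\frac1{1+\|z\|^2/\|v\|^2}.
$$

Both factors are positive, decreasing and convex in $\|z\|^2$, and so is their product. For $1\le K\le b-1$, Jensen's inequality gives

$$
h(K)\ge\frac{N\gamma^2}{\sqrt{M^2+N\sigma^2}}\cdot\frac1{1+N\sigma^2/(K\nu)^2}.
$$

Because $c\ge1$, we have $\sigma=\theta\sqrt b\,\epsilon(1+c)\gamma\le2\theta\sqrt b\,\epsilon\nu$. Set $k=K/((b-1)\epsilon)$. Using $2\epsilon\ge1$, $K^2+Nb\le b^2$ and $Nb\le2(b-1)^2$, we get

$$
M^2+N\sigma^2\le b^2\gamma^2+4\epsilon^2\nu^2(K^2+Nb)\le b^2\gamma^2(1+2\epsilon C)^2,
\qquad
\frac{N\sigma^2}{(K\nu)^2}\le\frac{8\theta^2}{k^2}.
$$

For $0\le x\le1$, the bound $x(1-x)\le\frac14$ gives $(1-x)(1+8x^2)\le1+x\le2$. Hence

$$
\frac1{1+8\theta^2/k^2}\ge\frac12\Big(1-\frac\theta k\Big)_+\ge\frac12\big(\min\{k,1\}-\theta\big),
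$$

and so

$$
h(K)\ge\frac{N\gamma}{2b(1+2\epsilon C)}\big(\min\{k,1\}-\theta\big).
\tag{8}
$$

This also holds for $K=0$ and $K=b$, where its right side is at most zero.

For any function $f$, we have $\mathbb E[Nf(K)]=b(1-\epsilon)\,\mathbb Ef(K')$ with $K'\sim\mathrm{Bin}(b-1,\epsilon)$. The variable $k'=K'/((b-1)\epsilon)$ has mean $1$, so

$$
\mathbb E\min\{k',1\}=1-\tfrac12\mathbb E|k'-1|\ge1-\frac12\sqrt{\frac{1-\epsilon}{(b-1)\epsilon}}\ge1-\alpha .
$$

Taking the expectation of (8) proves (7).

**Part (b).** Since $K\le b\le2b\epsilon$, we always have $N\gamma\le M\le b(1+2\epsilon C)\gamma$. By (4), and trivially when $N=0$,

$$
h(K)\ge\frac{N\gamma-\sigma\sqrt N}{b(1+2\epsilon C)}.
$$

Let $n=\mathbb EN=b(1-\epsilon)$. As $N$ is a nonnegative integer, $\mathbb E\sqrt N\le\min\{n,\sqrt n\}$. Hence $H\ge\lambda\big(\gamma-\sigma/\sqrt{\max\{1,n\}}\big)$, and (2) completes the proof. ∎
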